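# Dimension-Free Convergence Rates for Zero Variance Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-variance control variates built from polynomials of degree $p$ remove all but a fraction $V_p$ of the variance in the estimation of a posterior mean. This fraction is bounded for logit and probit models with arbitrary design, in any dimension $d$ and for any number $n$ of observations. Every logit posterior with flat or normal prior satisfies $V_p\le (Cp^2R)^{2p}$, where $C$ is an absolute constant and $R$ is the largest posterior standard deviation of a linear predictor. For regular designs this is of order $(d/n)^p$. For strongly log-concave posteriors no smallness is needed, and $V_p$ decays like $e^{-c\sqrt p}$ with $c$ free of the dimension. Both rates are shown to be sharp. As a consequence, zero-variance estimators based on $N$ draws beat the Monte Carlo rate: their squared error is of order $N^{-\gamma}$ when $n\asymp d^\gamma$ and $N\asymp d^p$, and of order $N^{-2}$, up to logarithms, for a fixed strongly log-concave posterior.

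## 1 General idea

The mean $\mu_f$ of a function $f$ under a posterior $\pi\propto e^{-U}$ on $\mathbb R^d$ is usually estimated by averaging $f$ along a Markov chain. The zero-variance (ZV) principle of Assaraf and Caffarel [1], developed for Bayesian estimators by Mira, Solgi and Imparato [18], averages $\tilde f=f+H\psi/\sqrt\pi$ instead. Here $H$ is the Schrödinger operator that annihilates $\sqrt\pi$, and $\psi$ is a trial function. For $\psi=-2P\sqrt\pi$,

$$\tilde f=f+LP,\qquad LP=\Delta P-\nabla U\cdot\nabla P. \tag{1}$$

Throughout, $f(x)=v\cdot x$ with $v\neq0$, so that $\mu_f$ is a posterior mean, and $\sigma^2(\cdot)$ is the variance under $\pi$. The object of study is

$$V_p=\min_{\deg P\le p}\ \frac{\sigma^2(f+LP)}{\sigma^2(f)}. \tag{2}$$

In the probit and logit experiments of [18], with four parameters, the variance fell by a factor of 15 to 100 for $p=1$, and of 15,000 to 90,000 for $p=2$. The theory in that paper concerns unbiasedness and the central limit theorem. It leaves open what determines these gains, whether they survive in high dimension, and how fast the variance tends to zero.

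Several research lines bear on these questions. The method is exact for normal targets, which suggests good behaviour in the Bernstein–von Mises limit [22]. Growing families of control variates are analysed in [21] in terms of the residual variance, and regularized fits are studied in [23]. Rates faster than $N^{-1/2}$ are known for kernel and neural trial functions [20, 5, 6], with exponents that deteriorate with $d$ at fixed smoothness, and largely on compact domains. Laplace expansions in powers of $d/n$ are obtained in [14], under operator-norm bounds on the derivatives of $U$. Finally, Bizeul [7] has shown that strongly log-concave measures enjoy the Gaussian rate $1/p$ of squared polynomial approximation error. None of these works bounds (2) in high dimension.

The main contribution of this paper is a pair of dimension-free bounds on $V_p$ (Theorems 1 and 2), with matching examples. They are then turned into convergence rates for estimators with fitted coefficients (Theorems 3 and 4). All proofs are in the appendices.

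## 2 Choice of $H$ and of the target

The operator is the one in (1). The target is a proper posterior with

$$U(x)=\tfrac12x^TQ_0x+q_0\cdot x+\sum_{i=1}^n\ell_i(a_i\cdot x), \tag{3}$$

where $Q_0\succeq0$, $a_i\ne0$, and the $\ell_i$ are smooth and convex. Flat and normal priors are both included. It is assumed that, for some $b>0$ and $\eta\ge0$,

$$|\ell_i^{(r+2)}(t)|\le r!\,b^r\,\big(\ell_i''(t)+\eta\big)\qquad(r\ge1,\ t\in\mathbb R). \tag{4}$$

This is an all-orders version of the self-concordance condition of [2]. It is verified for the logit and probit models in Section 5.

Write $A=\nabla^2U$, and let $\Sigma$ be the posterior covariance. For a tensor, $|T|$ is the Euclidean norm of its entries and $\operatorname{Sym}T$ is its average over permutations of the indices. The $L^q(\pi)$ norm is $\|\cdot\|_q$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. Constants $C,c>0$ are absolute unless stated otherwise.

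For a vector field $\phi$ put $\mathcal S\phi=\operatorname{div}\phi-\nabla U\cdot\phi$, so that $L=\mathcal S\nabla$. Integration by parts gives

$$\mathbb E\,\mathcal S\phi=0,\qquad \|\mathcal S\phi\|^2=\mathbb E\sum_{j,k}\partial_j\phi_k\,\partial_k\phi_j+\langle A\phi,\phi\rangle. \tag{5}$$

By cut-off, (5) holds for polynomial fields if $\nabla U,A\in L^8(\pi)$. It also holds whenever $\phi,\nabla\phi\in L^2(\pi)$ and $A$ is bounded. The Leibniz rule gives

$$\nabla^m\mathcal S\phi=\sum_k(\partial_k-\partial_kU)\nabla^m\phi_k-\sum_{r=0}^{m-1}\binom m{r+1}\operatorname{Sym}\big(\nabla^rA\cdot\nabla^{m-1-r}\phi\big), \tag{6}$$

where the dot contracts one index of $A$ with the index of $\phi$. For $r\ge1$,

$$\nabla^rA\cdot\nabla^j\phi=\sum_i\ell_i^{(r+2)}(a_i\cdot x)\;a_i^{\otimes(r+1)}\otimes\nabla^j(a_i\cdot\phi). \tag{7}$$

## 3 Choice of $\psi$: the effect of the degree

### 3.1 Concentrated linear predictors

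Let $c_d\ge1$ be the smallest constant such that $\sigma^2(g)\le c_d\,\mathbb E|\nabla g|^2$ under every log-concave law on $\mathbb R^d$ with identity covariance. Klartag [15] proved that $c_d\le C\log(d+1)$, and the recent preprint [4] proves that $\sup_dc_d<\infty$. The constant is kept explicit, so that either result can be inserted. The absolute constant in the abstract relies on [4].

**Theorem 1.** *Let (3) and (4) hold with $\eta\sum_ia_ia_i^T\preceq\Sigma^{-1}$, and let $R=\max_i\sigma(a_i\cdot x)$. Then, for every $p\ge1$,*

$$V_p\le\big(C\,c_d\,p^2\,bR\big)^{2p}.$$

No condition number appears. The bound holds in every linear parametrization, although the control variates in (1) depend on the parametrization.

Call a sequence of models *regular* if $|a_i|^2\le C_1d$, and $A\succeq c_1nI$ on a convex set of posterior probability at least $1/2$, for fixed $C_1,c_1>0$. Then $R^2=O(d/n)$. Indeed, conditionally on that set, a unit linear form has variance at most $1/(c_1n)$. By Chebyshev's inequality it falls, with posterior probability at least $3/8$, in an interval of length $4/\sqrt{c_1n}$. A log-concave density on the line is at most the reciprocal of its standard deviation [17], so $\Sigma\preceq121\,I/(c_1n)$.

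For regular models, therefore, each additional degree gains a factor of order $d/n$.

### 3.2 Linear predictors of any size

Theorem 1 says nothing when $R$ is of order one, as happens when $d$ is proportional to $n$. The next result has no smallness requirement.

**Theorem 2.** *Let (3) and (4) hold, with $\alpha I\preceq A\preceq\kappa\alpha I$ and $\eta\sum_ia_ia_i^T\preceq\alpha I$ for some $\alpha>0$. Put $B=b\max_i|a_i|/\sqrt\alpha$. Then*

$$V_p\le(1+\kappa)\,p\,\min_{1\le m\le p}\ m!\,(2B)^{2m}\binom pm^{-1}. \tag{8}$$

*In particular, for $p\ge B^{-2}$,*

$$V_p\le8(1+\kappa)\,p\,\exp\Big(-\frac{\sqrt p}{eB}\Big). \tag{9}$$

For fixed $B$, a degree of order $\log^2(\kappa/\varepsilon)$ thus leaves a fraction $\varepsilon$ of the variance, whatever $d$ and $n$ are.

## 4 Estimated coefficients and rates of convergence

The results of this section are stated for independent draws from $\pi$. They transfer to any chain whose $t$-step law from $x$ is within total variation distance $M(x)\rho^t$ of $\pi$, where $\rho<1$ and $M\in L^1(\pi)$. By telescoping, $N$ states taken $s$ steps apart are within distance $(M(x_0)+N\,\mathbb EM)\rho^s$ of an independent sample. For a fixed chain, $s=O(\log N)$ is enough.

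Consider first the two-stage estimator $\hat\mu$ of [18]. The polynomial is fitted by least squares, with an intercept, on $N$ draws. Then $\tilde f$ is averaged over $N$ further draws. Let $J=\binom{d+p}{p}$.

**Theorem 3.** *There is a constant $C_*$, depending only on $p$ and on an upper bound for $c_d$, with the following property. Under the assumptions of Theorem 1, if $bR\le1/C_*$ and $N\ge C_*J/\delta^2$, then with probability at least $1-\delta$,*

$$(\hat\mu-\mu_f)^2\le\frac{C_*\,(bR)^{2p}}{\delta N}\,\sigma^2(f).$$

Take regular models with $b$ and $c_d$ bounded and $n\asymp d^\gamma$, where $\gamma>1$. Fix $p$, and let $N$ be a large multiple of $d^p$. The relative squared error is then of order $(d/n)^p/N\asymp N^{-\gamma}$, against $N^{-1}$ for the ordinary average.

For a fixed posterior, the degree can instead grow with $N$, provided the gradient of the polynomial is constrained at the sample points.

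**Theorem 4.** *Fix a posterior as in Theorem 2, in units such that $\alpha=1$ and $|v|=1$. Let $p=\lceil(12B\log N)^2\rceil$. Given draws $x^1,\dots,x^N$, consider the linear inequalities*

$$|f(x^t)+LP(x^t)-\check\mu|\le1/N,\qquad|\partial_jP(x^t)|\le2\qquad(t\le N,\ j\le d) \tag{10}$$

*in a number $\check\mu$ and a polynomial $P$ of degree at most $p$. With probability $1-O(1/N)$ they have a solution, and every solution satisfies*

$$|\check\mu-\mu_f|=O\big((\log N)^{2d+8}/N\big).$$

*The implied constants depend on the posterior.*

## 5 Examples

The responses are absorbed into the signs of the covariates $a_i$. The claims below are proved in Appendix D.

### 5.1 Probit model

Here $\ell_i=-\log\Phi$ and $0<\ell_i''<1$. For every $0<\eta\le1/2$, condition (4) holds with $b=C\sqrt{\log(1/\eta)}$.

Since $a_ia_i^T\preceq R^2\Sigma^{-1}$, one may take $\eta=1/(n+1)$ in Theorem 1 when $R\le1$. As $V_p\le1$ always, every probit posterior satisfies

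$$V_p\le\big(C\,c_d\,p^2R\sqrt{\log(n+1)}\big)^{2p}.$$

Under a normal prior with covariance $s^2I$, Theorem 2 applies with $\alpha=s^{-2}$, $\kappa=1+s^2\|\sum_ia_ia_i^T\|_{\rm op}$ and $\eta=1/(1+\kappa)$. In the usual proportional scaling, where $s$ and the operator norm of the design are bounded, (9) is uniform in $d$ and $n$.

### 5.2 Logit model

Here $\ell_i(t)=\log(1+e^{-t})$, and (4) holds with $b=4$ and $\eta=0$. Theorem 1 therefore covers every proper logit posterior of the form (3). Under the normal prior above, Theorem 2 holds with the same $\kappa$ and with $B=4s\max_i|a_i|$.

**Proposition 1.** *In the logit model, take $f(x)=x_1$.*

*(i) Consider $d$ groups of $n/d$ trials, half of them successes, with one log-odds parameter per group and a flat prior. Let $\beta_p$ be the $p$-th Bernoulli number. For even $p$, as $n/d\to\infty$,*

$$R^2\sim\frac{4d}n,\qquad V_p\sim\frac{(p+1)\,\beta_p^2}{p!}\,R^{2p}.$$

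*(ii) For $d=n=1$, covariate $a>0$ and a standard normal prior, $V_p>\exp(-10\sqrt p/a)$ for infinitely many $p$.*

*(iii) For the intercept-only model with one success, one failure and a flat prior, there is a $k$ such that $V_p>p^{-k}$ for infinitely many $p$.*

By (i), the power of $R$ in Theorem 1 is attained at every even degree. By (ii), the exponent in (9) is optimal up to an absolute constant. By (iii), the lower bound on $A$ cannot be dropped from Theorem 2.

## 6 Discussion

In these models the gain of the ZV method is governed by the spread of the linear predictors. When this spread is small, each degree gains a factor of the order of its square. When it is not small, a strongly log-concave posterior still gives decay faster than any power of the degree.

The results have limits. The number of control variates is still $J-1$, and Section 4 counts draws rather than arithmetic operations. The factor $p^2$ in Theorem 1 is not claimed to be optimal. No upper bound is proved for flat-prior logit posteriors with large $R$, where Proposition 1(iii) shows that at most polynomial decay can be expected. The GARCH example of [18] is not of the form (3).

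## Appendix A: proof of Theorem 1

Since $V_p\le1$, it may be assumed that $c_dp^2bR$ is below a small absolute constant.

### Normalization

Take linear coordinates in which $\Sigma=I$, so that $|a_i|\le R$. Put $y_i=a_i\cdot x$ and $\omega_i=\ell_i''(y_i)+\eta$. Terms with $\omega_i\equiv0$ are affine and can be absorbed into $q_0$. For the others, (4) shows that $\log\omega_i$ is a $b$-Lipschitz function of $y_i$.

The variable $y_i$ is log-concave, so it has exponential tails on the scale $R$ [17]. Hence $\mathbb Ee^{8b|y_i-\mathbb Ey_i|}\le2$. Comparing $\omega_i$ with its value at $\mathbb Ey_i$ gives

$$\|\omega_i\|_8\le8w_i,\qquad\text{where }w_i=\tfrac12\mathbb E\,\omega_i. \tag{11}$$

The same comparison shows that all derivatives of $U$ lie in $L^8(\pi)$.

Let $\mathcal I=\mathbb EA=\operatorname{Cov}(\nabla U)$, the matrix form of the Linnik functional in [18]. From $\operatorname{Cov}(x,\nabla U)=I$ it follows that $\mathcal I\succeq\Sigma^{-1}$. The assumption on $\eta$ then gives $\sum_iw_ia_ia_i^T\preceq\mathcal I$. Consequently, if $\lambda$ is the largest eigenvalue of $\mathcal I$, any tensors $Z_i$ satisfy

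$$\Big|\sum_ia_i\otimes Z_i\Big|^2\le\lambda\sum_i|Z_i|^2/w_i. \tag{12}$$

Let $\xi$ be a unit eigenvector for $\lambda$, and put $g=\xi\cdot\nabla U-\lambda\,\xi\cdot x$. Then

$$\nabla g=\sum_i(\ell_i''-\mathbb E\ell_i'')(a_i\cdot\xi)\,a_i.$$

By the Poincaré inequality and (11), $\sigma(\ell_i'')\le8\sqrt{c_d}\,bRw_i$. By (12), $\|\nabla g\|\le8\sqrt{c_d}\,bR\lambda$. Thus

$$\lambda-1=|\operatorname{Cov}(g,\xi\cdot x)|\le\sigma(g)\le8c_d\,bR\,\lambda,$$

and so $\lambda\le2$.

Now pass to coordinates in which $\mathcal I=I$. In these, $I\preceq\Sigma\preceq2I$, $|a_i|\le R$, $|v|\le\sigma(f)$, and (12) holds with $\lambda=1$. The original operator (1) becomes $LP=\mathcal S(M\nabla P)$ for some positive definite matrix $M$.

With $K^2=2c_d$, every centred tensor field $F$ used below satisfies

$$\|F\|\le K\|\nabla F\|,\qquad\|F\|_4\le3K\|\nabla F\|_4. \tag{13}$$

The second inequality follows from the first, because

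$$\|F\|_4^4=\sigma^2(|F|^2)+\|F\|^4\le5K^2\|F\|_4^2\|\nabla F\|_4^2.$$

Put $\varrho=8bR$, $e_0=3K\varrho$, and $e_r=r!\varrho^r$ for $r\ge1$. By (4), (11) and (13),

$$\|\ell_i''-\mathbb E\ell_i''\|_4\le e_0w_i,\qquad|a_i|^r\,\|\ell_i^{(r+2)}\|_4\le e_rw_i\quad(r\ge1). \tag{14}$$

### Construction of the trial polynomial

The plan is to make the first $p$ derivatives of $\tilde f$ have mean zero. The Poincaré inequality can then be iterated, as is done in higher-order concentration [12].

A polynomial $P$ of degree at most $p$ is determined, up to a constant, by the arbitrary symmetric tensors $T_k=\mathbb E\nabla^kP$, $1\le k\le p$. Put $\phi=M\nabla P$. Let $\Phi_k$ be $T_k$ with $M$ applied to its first index, and let $S_k=k\operatorname{Sym}\Phi_k$.

In an eigenbasis of $M$, with eigenvalues $m_j>0$, the entries of $\Phi_k$ are those of $T_k$ multiplied by $m_{j_1}$. The entries of $S_k$ are those of $T_k$ multiplied by $m_{j_1}+\dots+m_{j_k}$. Hence $S=(S_1,\dots,S_p)$ also parametrizes $P$, and $|\Phi_k|\le|S_k|$. This removes all dependence on $M$.

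Iterating (13) gives

$$\|\nabla^j(a_i\cdot\phi)\|_4\le\sum_{k>j}(3K)^{k-1-j}|a_i\cdot\Phi_k|.$$

Since $\sum_iw_ia_ia_i^T\preceq I$, it follows that

$$\Big(\sum_iw_i\|\nabla^j(a_i\cdot\phi)\|_4^2\Big)^{1/2}\le s_j:=\sum_{k>j}(3K)^{k-1-j}|S_k|.$$

Let $\mathcal E_m$ be the last sum in (6), with $A$ replaced by

$$A-I=\sum_i(\ell_i''-\mathbb E\ell_i'')\,a_ia_i^T.$$

By (7), (12), (14) and Hölder's inequality,

$$\|\mathcal E_m\|\le\sum_{r=0}^{m-1}\binom m{r+1}e_r\,s_{m-1-r}. \tag{15}$$

The first sum in (6) has mean zero, and $\nabla^p\phi=0$. Therefore

$$\mathbb E\nabla^mLP=-S_m-\mathbb E\,\mathcal E_m\quad(1\le m\le p),\qquad\nabla^{p+1}LP=-\mathcal E_{p+1}. \tag{16}$$

Put $q=p+1$, $\theta=4q^2\varrho$ and $\|S\|_*=\max_k\theta^{1-k}|S_k|$. By the smallness assumption, $3K\theta\le1/2$, so $s_j\le2\theta^j\|S\|_*$. For $m\le q$, (15) now gives

$$\|\mathcal E_m\|\le2\theta^{m-1}\|S\|_*\Big(3qK\varrho+\frac q2\sum_{r\ge1}(4q)^{-r}\Big)\le\tfrac12\theta^{m-1}\|S\|_*,$$

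since the two terms in parentheses are at most $1/16$ and $1/7$.

The affine map $S\mapsto(\mathbb E\nabla^mf-\mathbb E\,\mathcal E_m)_{m\le p}$ is thus a contraction, and its fixed point has $\|S\|_*\le2|v|$. For the corresponding $P$, (16) gives $\mathbb E\nabla^m\tilde f=0$ for $1\le m\le p$, and $\|\nabla^{p+1}\tilde f\|\le\theta^p|v|$. Applying (13) $p+1$ times,

$$\sigma(\tilde f)\le K^{p+1}\theta^p|v|\le(K^2\theta)^p\,\sigma(f).\qquad\blacksquare$$

## Appendix B: proof of Theorem 2

Rescale so that $\alpha=1$, which does not change $V_p$. The Poincaré inequality then holds with constant one [3]. Let $u\in L^2(\pi)$ solve the fundamental equation $Lu=\mu_f-f$. It is smooth by elliptic regularity.

### Regularity of the exact solution

The equation is differentiated in the manner of Helffer and Sjöstrand [13].

**Lemma 1.** *For every $m\ge0$, $\|\nabla^{m+1}u\|\le m!\,(2B)^m\sigma(f)$.*

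**Proof.** If $g$ is smooth and $g,Lg\in L^2(\pi)$, then $\|\nabla g\|^2=-\langle g,Lg\rangle<\infty$. This follows by letting a cut-off $\chi$ tend to one in

$$\|\nabla(\chi g)\|^2=-\langle\chi^2g,Lg\rangle+\|g\nabla\chi\|^2.$$

The matrix $A$ is bounded, and by (4) so are its derivatives. Applying (6) to $\phi=\nabla u$, induction shows that $\nabla^ku$ and $L\nabla^ku$ lie in $L^2(\pi)$ for all $k$.

Put $h_k^2=\langle A\nabla^ku,\nabla^ku\rangle\ge\|\nabla^ku\|^2$, with $A$ acting on one index. By (5), $h_1\le\sigma(f)$. Since $\sum_i(\ell_i''+\eta)a_ia_i^T\preceq2A$, formulas (4) and (7) give, for $1\le r<k$,

$$
\begin{aligned}
|\langle\nabla^rA\cdot\nabla^{k-r}u,\nabla^ku\rangle|
&\le r!B^r\,\mathbb E\sum_i(\ell_i''+\eta)\,|a_i\cdot\nabla^{k-r}u|\,|a_i\cdot\nabla^ku|\\
&\le2\,r!B^rh_{k-r}h_k.
\end{aligned}
$$

For $k\ge2$ one has $\nabla^kLu=0$. Pairing (6) with $\nabla^ku$ therefore yields

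$$\|\nabla^{k+1}u\|^2+kh_k^2\le2h_k\sum_{r=1}^{k-1}\binom k{r+1}r!\,B^rh_{k-r}.$$

Suppose that $h_j\le(j-1)!(2B)^{j-1}\sigma(f)$ for $j<k$. The sum is then at most

$$k!\,(2B)^{k-1}\sigma(f)\sum_{r\ge1}\frac{2^{-r}}{r+1}\le\tfrac12k!\,(2B)^{k-1}\sigma(f).$$

Hence $h_k\le(k-1)!(2B)^{k-1}\sigma(f)$, which closes the induction. $\blacksquare$

### Polynomial approximation

Let $W^j$ be the space of functions whose derivatives up to order $j$ lie in $L^2(\pi)$. Put $D_j(g)=\min_{\deg P\le p}\|\nabla^j(g-P)\|$.

**Lemma 2.** *If $1\le j\le p$ and $g\in W^{j+1}$, then $(p+1-j)\,D_j(g)^2\le D_{j+1}(g)^2$.*

The analogue for $j=0$ is the Gaussian rate of [7], and (18) below is a form of the curvature estimate for compatible tensor fields in [4]. No novelty is claimed for this lemma. A proof is included because the version for higher derivatives is needed.

**Proof.** On tensor fields, $\nabla$ places its new index first, and $\mathcal S$ and $A$ act on the first index. For a symmetric $j$-tensor field $F$, put $\mathcal CF=\nabla F-\operatorname{Sym}\nabla F$.

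Let $\mathcal H_j=\{\nabla^jg:g\in W^j\}$. By repeated use of the Poincaré lemma and the Poincaré inequality, $\mathcal H_j$ is the distributional kernel of $\mathcal C$ among square-integrable symmetric fields. It is therefore closed. Let $\Pi$ be the orthogonal projection onto it.

*Step 1.* If $F$ is smooth with compact support and $Z=\mathcal CF$, then

$$\|\mathcal SZ\|^2\ge\langle AZ,Z\rangle. \tag{17}$$

Let $\tau$ exchange the first two indices. By (5), it suffices to prove that $\nabla Z\cdot\tau\nabla Z\ge0$ pointwise.

Put $X=\nabla^2F-\operatorname{Sym}\nabla^2F$, and let $Y$ be the symmetrization of $X$ in its last $j+1$ indices. Then $\nabla Z=X-Y$, $\tau X=X$ and $X\cdot Y=|Y|^2$. From $\operatorname{Sym}Y=0$ one gets $Y\cdot\tau Y=-|Y|^2/(j+1)$. Thus

$$|Y|^2=X\cdot\tfrac12(Y+\tau Y)\le|X|\,|Y|\sqrt{j/(2j+2)}.$$

It follows that

$$\nabla Z\cdot\tau\nabla Z=|X|^2-\frac{2j+3}{j+1}|Y|^2\ge\frac{j+2}{2(j+1)^2}|X|^2\ge0.$$

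*Step 2.* The fields $\mathcal SZ=-\mathcal C^*\mathcal CF$ of Step 1 are dense in $\mathcal H_j^\perp$.

Chernoff's theorem [11] states that a formally symmetric first-order operator on $\mathbb R^d$, with smooth coefficients and bounded principal symbol, is essentially self-adjoint on $C_c^\infty$, as are all its powers. Apply it to $\begin{pmatrix}0&\mathcal C^*\\ \mathcal C&0\end{pmatrix}$. It shows that a square-integrable distributional solution of $\mathcal C^*\mathcal CG=0$ satisfies $\mathcal CG=0$, which is the claim.

*Step 3.* If $T=\nabla^{j+1}g$ with $g\in C_c^\infty$, then

$$\|\Pi\mathcal ST\|^2\ge\|\nabla T\|^2+\|T\|^2. \tag{18}$$

Indeed, $T$ and $\nabla\mathcal ST+AT$ are symmetric tensors, so they are pointwise orthogonal to $Z$. Using (17),

$$\langle\mathcal ST,\mathcal SZ\rangle=\langle(A-I)T,Z\rangle\le\langle(A-I)T,T\rangle^{1/2}\,\|\mathcal SZ\|.$$

By Step 2, $\|(I-\Pi)\mathcal ST\|^2\le\langle(A-I)T,T\rangle$. Subtracting this from $\|\mathcal ST\|^2=\|\nabla T\|^2+\langle AT,T\rangle$ gives (18).

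*Step 4.* The fields $\Pi\mathcal ST$ of Step 3 are dense among the centred elements of $\mathcal H_j$.

Suppose that $\nabla^jg_0\in\mathcal H_j$ is orthogonal to all of them. Then $g_0$ solves an elliptic equation with principal part $\Delta^{j+1}$, so it is smooth. Test the equation with $g=\chi^{2j+2}g_0$, where $\chi$ is a cut-off at radius $t$. Since $g_0\in W^j$, this gives $\|\chi^{j+1}\nabla^{j+1}g_0\|=O(1/t)$. Hence $\nabla^jg_0$ is constant.

*Step 5.* It suffices to prove $(p+1-j)D_j(g)^2\le\|\nabla^{j+1}g\|^2$, because $g$ can be replaced by $g-P$. For $j=p$ this is the Poincaré inequality. Proceed by downward induction on $j$.

Let $h=\nabla^j(g-P)$ be the optimal residual. It is orthogonal to the $j$-th derivatives of all polynomials of degree at most $p$, and in particular it is centred. By Step 4, $h$ is a limit of fields $-\Pi\mathcal ST_k$. By (18), $T_k$ and $\nabla T_k$ converge in $L^2(\pi)$. The limit $T\in\mathcal H_{j+1}$ satisfies

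$$\|h\|^2\ge\|\nabla T\|^2+\|T\|^2,\qquad\langle T,\nabla^{j+1}g'\rangle=\langle h,\nabla^jg'\rangle\quad(g'\in W^{j+1}).$$

The second relation shows that $T$ is orthogonal to the $(j+1)$-th derivatives of all polynomials of degree at most $p$. The induction hypothesis gives $\|\nabla T\|^2\ge(p-j)\|T\|^2$, so $\|h\|^2\ge(p+1-j)\|T\|^2$. Finally,

$$\|h\|^2=\langle T,\nabla^{j+1}g\rangle\le\frac{\|h\|\,\|\nabla^{j+1}g\|}{\sqrt{p+1-j}}.\qquad\blacksquare$$

### Conclusion

Choose $P$ attaining $D_2(u)$, and adjust its linear part so that $\mathbb E\nabla(u-P)=0$. By (5) and the Poincaré inequality,

$$\sigma^2(f+LP)=\|L(u-P)\|^2\le(1+\kappa)D_2(u)^2.$$

For $1\le m\le p$, Lemma 2 gives

$$D_2(u)^2\le\frac{(p-m)!}{(p-1)!}\,\|\nabla^{m+1}u\|^2.$$

Inserting Lemma 1 proves (8).

The expression minimized in (8) is at most $(4B^2m^2/p)^m$. Take $m=\lfloor\sqrt p/(2eB)\rfloor$, which is at most $p$ when $p\ge B^{-2}$. If $m\ge1$, the expression is at most $e^{-2m}\le8e^{-\sqrt p/(eB)}$. If $m=0$, the right side of (9) exceeds one. This proves (9). $\blacksquare$

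## Appendix C: estimated coefficients

### Proof of Theorem 3

The coordinates and notation are those of Appendix A. In this proof, constants may depend on $p$ and $K$. Let $\mathcal G$ be the span of the constants and of the control variates $LP$, so that $\dim\mathcal G\le J$. The main step is to prove

$$\|g\|_1\ge c\|g\|\qquad(g\in\mathcal G). \tag{19}$$

Under a log-concave law, polynomials $Q$ of degree at most $p$ satisfy $\|Q\|_4\le C\|Q\|_1$ [10]. Together with (11) and $Q_0\preceq I$, this gives

$$\langle A\nabla Q,\nabla Q\rangle\le\|\nabla Q\|^2+8\sum_iw_i\|a_i\cdot\nabla Q\|_4^2\le C\|\nabla Q\|^2.$$

By (5), therefore,

$$\|\nabla Q\|^2=-\langle Q,\mathcal S\nabla Q\rangle\le\|Q\|\big(\|\nabla^2Q\|+C\|\nabla Q\|\big).$$

Induction on the degree yields $\|\nabla Q\|\le C\|Q\|$.

Given $g\in\mathcal G$, let $Q$ be the polynomial of degree at most $p$ with $\mathbb E\nabla^mQ=\mathbb E\nabla^mg$ for $0\le m\le p$. Put $s=\max_k|S_k|$. By (15), $\|\mathcal E_m\|\le C\varrho s$ for $m\le p+1$. By (13) and (16),

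$$\|g-Q\|\le C\varrho s,\qquad s\le C\|Q\|+C\varrho s.$$

For small $\varrho$ these give $\|g-Q\|\le C\varrho\|Q\|$. Then (19) follows from $\|Q\|_1\ge c\|Q\|$.

The rest is the small-ball argument of [16]. Let $\mathbb E_N$ and $\|\cdot\|_N$ be the empirical mean and $L^2$ norm of the first sample. By symmetrization and contraction,

$$\mathbb E\sup_{g\in\mathcal G,\ \|g\|\le1}\big(\mathbb E|g|-\mathbb E_N|g|\big)\le2\sqrt{J/N}.$$

Hence, on an event $\Omega$ of probability at least $1-\delta/2$, one has $\|g\|\le C\|g\|_N$ for all $g\in\mathcal G$.

Let $g^*$ minimize $\|f+g\|$ and let $\hat g$ minimize $\|f+g\|_N$. Then $\|\hat g-g^*\|_N\le\|f+g^*\|_N$. On $\Omega$ it follows that

$$\sigma(f+\hat g)\le\|f+g^*\|+C\|f+g^*\|_N.$$

The second stage is conditionally unbiased by (5), so

$$\mathbb E\big[(\hat\mu-\mu_f)^2\,1_\Omega\big]\le CV_p\,\sigma^2(f)/N.$$

Markov's inequality and Theorem 1 complete the proof. $\blacksquare$

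### Proof of Theorem 4

Constants may now depend on the posterior.

*Feasibility.* The bound $|\nabla e^{tL}f|\le e^{-t}$ [3] gives $|\nabla u|\le1$. For the optimal $P$, (5) and (9) give

$$\|\nabla(u-P)\|^2\le\|f+LP-\mu_f\|^2=O(N^{-4}).$$

By Markov's inequality and a union bound, $(\mu_f,P)$ solves (10) with probability $1-O(1/N)$.

*The exceptional set.* Given any solution, let $E$ be the set of points $x$ at which one of the inequalities in (10) fails. It contains no sample point. It is a union of $2d+2$ sets $\{g>0\}$, with $g$ in a fixed vector space of dimension at most $2J$.

Such sets form a class of Vapnik–Chervonenkis dimension at most $2J$. By the $\varepsilon$-net theorem [8], with probability at least $1-1/N$, every member of the class that misses the sample has probability $O(J\log N/N)$. Thus, simultaneously for all solutions,

$$\pi(E)\le\varepsilon:=CJ\log N/N.$$

*Truncation.* Let $\phi_j$ be $\partial_jP$ truncated to $[-3,3]$. On any segment $I$ parallel to the $j$-th axis,

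$$\int_{E\cap I}|\partial_j\phi_j|\le Cp^3\,\frac{|E\cap I|}{|I|}. \tag{20}$$

If $|E\cap I|\ge|I|/(2p^2)$, this holds because $\phi_j$ has total variation at most $6p$ on a line. Otherwise the Remez inequality gives $|\partial_jP|\le C$ on $I$, and Markov's polynomial inequality gives $|\partial_j^2P|\le Cp^2/|I|$ (see [9] for both). This proves (20).

Along such a line, $m=\sqrt\kappa+|\partial_jU|$ is $\kappa$-Lipschitz. Cut the line into segments of length $1/(2m)$, with $m$ evaluated at an endpoint. On each segment, $m$ and $\pi$ vary by bounded factors. Summing (20) and integrating over lines gives

$$\mathbb E\big[|\partial_j\phi_j|\,1_E\big]\le Cp^3\,\mathbb E[m\,1_E].$$

The functions $f$ and $\partial_jU$ are Lipschitz, hence sub-Gaussian under $\pi$ [3]. Therefore

$$\mathbb E\big[|f-\mu_f+\mathcal S\phi|\,1_E\big]\le Cp^3\varepsilon\sqrt{\log N}.$$

Integration along lines gives $\mathbb E\,\mathcal S\phi=0$. Outside $E$ one has $\mathcal S\phi=LP$. Splitting $\mathbb E[f-\mu_f+\mathcal S\phi]=0$ over $E$ and its complement yields

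$$(1-\varepsilon)\,|\check\mu-\mu_f|\le1/N+Cp^3\varepsilon\sqrt{\log N}.$$

Since $p=O(\log^2N)$ and $J=O(p^d)$, the theorem follows. $\blacksquare$

## Appendix D: logit and probit models

### Verification of (4)

For the logit model, $\ell''(t)=1/(4\cosh^2(t/2))$. The inequality $|\cosh(x+iy)|\ge\cosh x\,|\cos y|$ gives $|\ell''(t+z)|\le4\ell''(t)$ for complex $|z|\le1$. Cauchy's estimate yields (4) with $b=4$ and $\eta=0$.

For the probit model, let $\varphi=\Phi'$, and let $Y$ be standard normal conditioned on $Y>-t$. Then

$$\Phi(t+z)=\Phi(t)\,e^{-z^2/2}\,\mathbb Ee^{zY},\qquad\ell''(t)=1-\operatorname{Var}Y\in(0,1).$$

Since $Y$ is log-concave with variance at most one, $|\mathbb Ee^{z(Y-\mathbb EY)}-1|\le1/2$ for $|z|\le c$. Cauchy's estimate gives $|\ell^{(r+2)}(t)|\le r!\,C^r$. This settles $t\le2$, where $\ell''$ is bounded below, being positive, continuous and tending to one at $-\infty$.

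For $t>2$, put $s=\min\{t,\,2+2\sqrt{\log(1/\eta)}\}$. For $|z|\le1/s$,

$$|1-\Phi(t+z)|\le e^{1/4}\big(1-\Phi(s-1/s)\big)\le\min\{1/2,\ C\varphi(s)/s\}.$$

Hence $|\ell^{(r+2)}(t)|\le C(r+2)!\,s^{r}\cdot s\varphi(s)$. If $s=t$, then $s\varphi(s)\le\ell''(t)$. Otherwise $s\varphi(s)\le C\eta$. This proves (4) with $b=C\sqrt{\log(1/\eta)}$.

### Proof of Proposition 1

(i) The posterior is a product measure. Conditioning on $x_1$ maps each control variate to a one-dimensional control variate of no larger degree, so one group suffices.

Put $\epsilon^2=4d/n$ and $x_1=\epsilon y$. The potential of $y$ has derivative $W(y)=(2/\epsilon)\tanh(\epsilon y/2)$. The law of $y$ tends to the standard normal with uniformly exponential tails. Thus $R\sim\epsilon$ and

$$V_p\sim\min_{\deg Q<p}\|y+Q'-WQ\|^2.$$

Expand $W=\sum_kW_k\epsilon^ky^{k+1}$, where only even $k$ occur. Put $q_0=1$, and define even polynomials $q_k$ of degree at most $k$ by

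$$yq_k-q_k'=-\sum_{j\ge2}W_j\,y^{j+1}q_{k-j}\qquad(k=2,4,\dots,p).$$

This is possible because $q\mapsto yq-q'$ maps even polynomials bijectively onto odd ones and preserves leading coefficients. The coefficients of $y^k$ in $q_k$ have generating function $(t/2)\coth(t/2)$, so they equal $\beta_k/k!$.

The polynomial $Q_*=\sum_k\epsilon^kq_k$ therefore has leading term $\epsilon^p\beta_py^p/p!$. By Taylor's theorem, $\|y+Q_*'-WQ_*\|=O(\epsilon^{p+1})$. Moreover, the minimum of $\|Wq-q'\|^2$ over monic $q$ of degree $p$ tends to its Gaussian value $(p+1)!$. Applying this to $Q_*-Q$ proves (i).

(ii) and (iii). Let

$$\zeta(x)=\frac1{\pi(x)}\int_x^\infty(t-\mu_f)\,\pi(t)\,dt,$$

so that $\mathcal S\zeta=\mu_f-f$. Put $w=e^{-x^2}$ in case (ii) and $w=e^{-2|x|}$ in case (iii). In both cases $U''\pi$ is at least a constant multiple of $w$. By (5), there are polynomials $Q_p$ of degree less than $p$ with $\|\zeta-Q_p\|^2_{L^2(w)}=O(V_p)$.

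Polynomials of degree at most $p$ satisfy $\|Q'\|_{L^2(w)}\le M_p\|Q\|_{L^2(w)}$. In case (ii), $M_p=\sqrt{2p}$ by Hermite expansion. In case (iii), $M_p=C\log(p+1)$ by [19]. Taylor's formula then gives

$$\|Q(\cdot+iy)\|_{L^2(w)}\le e^{M_p|y|}\,\|Q\|_{L^2(w)}.$$

Suppose that the assertion fails. Then $\sum_p(Q_{p+1}-Q_p)$ converges locally in $L^2$ on a strip around the real axis. The strip has half-width $3.5/a$ in case (ii), and half-width $4$ in case (iii). So $\zeta$ extends holomorphically to this strip.

The function $(x-\mu_f)\pi=-(\zeta\pi)'$ is then the derivative of a meromorphic function, and all its residues in the strip vanish. But the strip contains a pole of $\pi$. In case (ii), $\pi\propto e^{-x^2/2}/(1+e^{-ax})$, the pole is simple, and the residue is nonzero. In case (iii), $\pi\propto\cosh^{-2}(x/2)$ and $\mu_f=0$, and $x\cosh^{-2}(x/2)$ has residue $-4$. Both cases give a contradiction. $\blacksquare$

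## References

1. Assaraf, R., Caffarel, M.: Zero-variance principle for Monte Carlo algorithms. Phys. Rev. Lett. 83 (1999)
2. Bach, F.: Self-concordant analysis for logistic regression. Electron. J. Stat. 4 (2010)
3. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)
4. Balasubramanian, K., Kasiviswanathan, S.: A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728
5. Barp, A., Oates, C.J., Porcu, E., Girolami, M.: A Riemann–Stein kernel method. Bernoulli 28 (2022)
6. Belomestny, D., Goldman, A., Naumov, A., Samsonov, S.: Theoretical guarantees for neural control variates in MCMC. arXiv:2304.01111
7. Bizeul, P.: Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755
8. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36 (1989)
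9. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer (1995)
10. Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8 (2001)
11. Chernoff, P.R.: Essential self-adjointness of powers of generators of hyperbolic equations. J. Funct. Anal. 12 (1973)
12. Götze, F., Sambale, H.: Higher order concentration in presence of Poincaré-type inequalities. In: High Dimensional Probability VIII. Birkhäuser (2019)
13. Helffer, B., Sjöstrand, J.: On the correlation for Kac-like models in the convex case. J. Stat. Phys. 74 (1994)
14. Katsevich, A., Katsevich, A.: High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151
15. Klartag, B.: Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica (2023)
16. Koltchinskii, V., Mendelson, S.: Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. (2015)
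17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30 (2007)
18. Mira, A., Solgi, R., Imparato, D.: Zero variance Markov chain Monte Carlo for Bayesian estimators. Stat. Comput. 23 (2013); arXiv:1012.2983
19. Nevai, P., Totik, V.: Weighted polynomial inequalities. Constr. Approx. 2 (1986)
20. Oates, C.J., Cockayne, J., Briol, F.-X., Girolami, M.: Convergence rates for a class of estimators based on Stein's method. Bernoulli 25 (2019)
21. Portier, F., Segers, J.: Monte Carlo integration with a growing number of control variates. J. Appl. Probab. 56 (2019)
22. South, L.F., Karvonen, T., Nemeth, C., Girolami, M., Oates, C.J.: Semi-exact control functionals from Sard's method. Biometrika 109 (2022)
23. South, L.F., Oates, C.J., Mira, A., Drovandi, C.: Regularized zero-variance control variates. Bayesian Anal. 18 (2023)
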